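\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\S}{\mathbb S}
\newcommand{\WS}{\mathcal W_2(\mathbb S_1)}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\allowdisplaybreaks[3]

\title{The Wasserstein Space of Circular Measures is a Lipschitz Retract of Hilbert Space}
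\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the 2-Wasserstein space of all probability measures on the unit circle is a Lipschitz retract of a Hilbert space. That is, we construct a Lipschitz encoder from measures to vectors and a Lipschitz decoder, defined on the whole Hilbert space, which recovers every measure from its code. Both maps are equivariant under rotations. The maps used in tangent-space PCA do not form such a pair: at any reference measure, no right inverse of the exponential map is H\"older with exponent above $1/2$.
We derive three consequences. Kirszbraun's extension theorem holds, up to a universal constant, for maps whose values are circular measures. There is a mean of circular measures, different from the barycentre, which is Lipschitz in the population and can be estimated at rate $n^{-1/2}$ from $n$ independent draws. Finally, circular measures can be compressed to $k$ real numbers and reconstructed with worst-case error of order $1/k$ by uniformly Lipschitz maps, and this order is optimal among such maps.
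\end{abstract}
\textbf{Keywords}: Optimal Transport, Circular Measures, Lipschitz Retraction, Lipschitz Extension, Dimensionality Reduction

\section{Introduction}

Many methods for analysing a sample of probability distributions have three steps. The distributions are mapped to a Hilbert space, a linear operation such as averaging or Principal Component Analysis (PCA) is carried out there, and the result is turned back into a distribution. The linear operation usually leaves the image of the first map, so the return map is needed at other vectors too. For the whole procedure to be stable, both maps should be Lipschitz.

For measures on the real line with the 2-Wasserstein distance, such maps are classical. Passing to the quantile function is an isometry onto a closed convex cone of $L^2(0,1)$, and projection onto the cone provides the way back. This structure underlies the methods of \cite{bigot} and \cite{projected}.

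\cite{BP} develop PCA for measures on the unit circle $\S_1$, motivated by measurements of the optic nerve. They show that the logarithmic map at an absolutely continuous measure is a homeomorphism from the Wasserstein space $\WS$ onto a convex set, and that the exponential map is a non-expansive inverse. They also point out that the representation is not isometric. In fact it is not Lipschitz, and no other right inverse of the exponential map is (Proposition~\ref{prop:nolog}). This leaves a basic question: does the circle admit \emph{any} pair of maps with the stability available on the line? We show that it does, with no regularity assumption on the measures.

\subsection{Related Works}

\cite{delon} reduce optimal transport on $\S_1$ to a minimisation over shifts of quantile functions. The linearisations of \cite{BP} and \cite{lcot} fix this shift by comparison with one reference measure, and are the closest precedents of our construction. \cite{notflat} prove that $\WS$ is not flat and that no neighbourhood of the uniform measure is CAT(0). Hence the extension theory for non-positively curved targets \citep{langschroeder} is not available.

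In higher dimension even the encoder can fail to exist. \cite{ANN} show that $\mathcal W_2(\R^3)$ has no uniform embedding into Hilbert space; see \cite{LM} for embeddings of subsets of Wasserstein spaces. For uniform measures on $n$ points of $\R^d$, Almgren constructed a bi-Lipschitz embedding together with a Lipschitz retraction onto its image, with constants depending on $n$ and $d$ \citep[see][]{DLS}. Our theorem provides a pair of this kind for all measures on the circle at once.

The space $\WS$ is a quotient of a convex subset of a Hilbert space by a group of shifts. Embeddings of Hilbert space quotients are studied by \cite{CIM}, and they need not exist: the quotient of $\ell^2(\Z)$ by the bilateral shift has no bi-Lipschitz embedding into Hilbert space \citep{DR}. Our argument depends on the monotonicity of quantile functions.

Several ingredients are borrowed from elsewhere. Shift-invariant monomials in Fourier coefficients are used by \cite{CCC}. We weight such monomials by the coherent states of \cite{bargmann}. Choosing their exponents one at a time is reminiscent of the randomised rounding of \cite{klein}, and spreading a point over many coordinates with square-root probability weights is in the spirit of the embeddings of flat tori in \cite{HR}. The passage from Lipschitz extension to stable compression follows \cite{CDPW}, who treat subsets of Hilbert spaces.

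\subsection{Our Contribution and Outline}

Our main result, Theorem~\ref{teo:main}, gives a Hilbert space $\Hcal$ and Lipschitz maps
\[
\Phi:\WS\to\Hcal,\qquad \Psi:\Hcal\to\WS,\qquad \Psi\circ\Phi=\mathrm{Id}.
\]
The central point is that $\Psi$ is Lipschitz on all of $\Hcal$. This does not follow from a bi-Lipschitz embedding. For instance, the Dirac masses form a circle, which embeds in the plane but is not even a continuous retract of a Hilbert space. The decoder is what allows the output of a linear method to be read as a measure with a controlled error. Through it we obtain a Kirszbraun theorem, a stable mean and the optimal order of stable dimensionality reduction.

Section~\ref{sec:background} recalls optimal transport on the circle. Section~\ref{sec:main} states the theorem and constructs the two maps. Section~\ref{sec:stat} contains the consequences, and Section~\ref{sec:discussion} discusses limitations and open problems. Proofs are collected in the appendix. Throughout, $A\lesssim A'$ means that $A\le CA'$ for a universal constant $C$.

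\section{Background on Optimal Transport on the Circle}\label{sec:background}

\subsection{Wasserstein space}

Identify $\S_1$ with $\R/2\pi\Z$ and let $d_R$ be the arc-length distance. The space $\WS$ consists of all Borel probability measures on $\S_1$, with the distance
\[
W_2(\mu,\nu)^2=\min_{\gamma}\int d_R(z,z')^2\,\dd\gamma(z,z'),
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. It is compact.

Let $H$ be the space of real $2\pi$-periodic functions that are square integrable for $\dd u/2\pi$. Define
\[
\Qcal=\{x\in H:\ u\mapsto u+x(u)\text{ is nondecreasing}\},\qquad (S_\theta x)(u)=x(u+\theta)+\theta .
\]
The set $\Qcal$ is closed and convex. The maps $S_\theta$, $\theta\in\R$, form a group of affine isometries of $H$ which preserve $\Qcal$.

For $x\in\Qcal$, let $\mu_x$ be the law of $u+x(u)$ modulo $2\pi$ when $u$ is uniform on $[0,2\pi)$. Every measure arises in this way, and $u+x(u)$ is a shift of its periodically extended quantile function. The formula of \cite{delon}, valid for arbitrary probability measures, reads
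\begin{equation}\label{eq:dss}
W_2(\mu_x,\mu_{x'})=d(x,x'):=\min_{\theta\in\R}\|S_\theta x-x'\|,\qquad x,x'\in\Qcal .
\end{equation}
The right-hand side defines a pseudometric $d$ on the whole of $H$. The representatives of a measure form one orbit of $(S_\theta)$. Rotating the measure by an angle $s$, denoted by $\mu\mapsto\rho_s\mu$, corresponds to $x\mapsto x+s$.

\subsection{Limits of the logarithmic map}

A tangent-space representation assigns to each measure $\mu$ a real function which, taken modulo $2\pi$, pushes a reference measure forward to $\mu$. This property alone rules out Lipschitz continuity.

\begin{proposition}\label{prop:nolog}
Let $\Omega$ be a probability space and let $T:\WS\to L^2(\Omega;\R)$ be such that $T(\mu)$ modulo $2\pi$ has law $\mu$ for every $\mu$. Then $T$ is not H\"older continuous with any exponent $\alpha>1/2$.
\end{proposition}

The proposition covers the logarithmic map at every absolutely continuous reference, and every other right inverse of an exponential map. Both maps must therefore be replaced.

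\section{A Lipschitz Retraction for Measures on $\S_1$}\label{sec:main}

\begin{theorem}\label{teo:main}
There are a separable Hilbert space $\Hcal$, maps $\Phi:\WS\to\Hcal$ and $\Psi:\Hcal\to\WS$, and a universal constant $K$, such that for all $\mu,\nu\in\WS$ and all $y,y'\in\Hcal$:
\begin{enumerate}
\item $\|\Phi(\mu)-\Phi(\nu)\|\le K\,W_2(\mu,\nu)$;
\item $W_2(\Psi(y),\Psi(y'))\le K\,\|y-y'\|$;
\item $\Psi(\Phi(\mu))=\mu$.
\end{enumerate}
Moreover, there is a unitary representation $(U_s)$ of the rotation group on $\Hcal$ such that $\Phi(\rho_s\mu)=U_s\Phi(\mu)$ and $\Psi(U_sy)=\rho_s\Psi(y)$.
\end{theorem}

In particular $\Phi$ is bi-Lipschitz, and $\Phi\circ\Psi$ is a Lipschitz retraction of $\Hcal$ onto its image. The rest of this section describes the construction.

\subsection{Fourier coordinates}

Write $x(u)=x_0+\sqrt2\sum_{k\ge1}\Re(x_ke^{iku})$, with $x_0\in\R$ and $x_k\in\CC$. Then $\|x\|^2=\sum_{k\ge0}|x_k|^2$ and
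\[
(S_\theta x)_0=x_0+\theta,\qquad (S_\theta x)_k=e^{ik\theta}x_k\quad(k\ge1).
\]
For $x\in H$, set
\[
G_k=1+\sum_{l=1}^k l^2|x_l|^2,\qquad r_k=\frac{\sqrt{G_k}}{k+1}\quad(k\ge0),\qquad q_k=\frac{k^2|x_k|^2}{G_k}\quad(k\ge1).
\]
Thus $G_k$ is the squared speed of the orbit of $x$ in the frequencies up to $k$, and $1-q_k=G_{k-1}/G_k$. These quantities are invariant under $S_\theta$. Monotonicity limits the growth of $G_k$.

\begin{lemma}\label{lem:growth}
If $x\in\Qcal$, then $\dfrac{G_k}{k+1}\le 5\,\dfrac{G_l}{l+1}$ for all $0\le l\le k$.
\end{lemma}

The decoder also visits points outside $\Qcal$, for which we use a weaker condition.

\begin{definition}
A point $x\in H$ is $N$-regular if $\dfrac{G_k}{k+1}\le 20\,\dfrac{G_l}{l+1}$ for all $0\le l\le k\le N$.
\end{definition}

Given a direction $v=(v_0,v_1,\dots)$ at $x$, its squared length modulo shifts, up to frequency $l$, is
\begin{equation}\label{eq:h}
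h_l(x,v)=\min_{a\in\R}\Big\{|v_0-a|^2+\sum_{j=1}^l|v_j-ijx_ja|^2\Big\}.
\end{equation}
The minimiser $a_l$ and the \emph{residuals} $e_l$ are
\begin{equation}\label{eq:ae}
a_l=\frac1{G_l}\Big(v_0+\sum_{j=1}^l j\Im(\bar x_jv_j)\Big)\quad(l\ge0),\qquad e_l=v_l-ilx_l\,a_{l-1}\quad(l\ge1).
\end{equation}
So $e_l$ is what remains of $v_l$ after applying the best shift for the lower frequencies. These are the recursive residuals of least squares \citep{BDE}, up to normalisation. For a sequence of numbers or vectors, $\|\cdot\|_N$ denotes the $\ell^2$ norm of its entries $1,\dots,N$. At $N$-regular points, $\|e\|_N^2$ is comparable to $h_N$ (Lemma~\ref{lem:resid}).

\subsection{The encoder}

To make $x_k$ invariant under shifts, we multiply $\bar x_k$ by a unit vector $\psi_k(x)$ which satisfies
\begin{equation}\label{eq:equiv}
\psi_k(S_\theta x)=e^{ik\theta}\psi_k(x).
\end{equation}
The scalar choice $e^{ikx_0}$ gives, up to conjugation, the logarithmic map at the uniform measure. It reads the shift from $x_0$ alone. We read it from all the frequencies below $k$.

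For integers $m,n\ge0$ and $\zeta\in\CC$, put
\[
p_n(m,\zeta)=e^{-m|\zeta|^2/2}\,\frac{(\sqrt m\,\zeta)^n}{\sqrt{n!}},
\]
with $0^0=1$. Put $p_n(m,\zeta)=0$ if $n<0\le m$, and $p_n(m,\zeta)=\overline{p_{-n}(-m,\zeta)}$ if $m<0$. In all cases $p_n(m,e^{i\varphi}\zeta)=e^{in\varphi}p_n(m,\zeta)$.

Fix $k\ge1$. For $\mathbf n=(n_1,\dots,n_{k-1})\in\Z^{k-1}$, define integers
\[
M_{k-1}=k,\qquad M_{l-1}=M_l-l\,n_l\quad(l=k-1,\dots,1),
\]
and set
\begin{equation}\label{eq:psi}
\psi_k(x)_{\mathbf n}=e^{iM_0x_0}\prod_{l=1}^{k-1}p_{n_l}\Big(M_l,\ x_l\sqrt{l/G_l}\Big).
\end{equation}
For $k=1$ this is the scalar $e^{ix_0}$. Note that $\psi_k$ depends only on $x_0,\dots,x_{k-1}$.

The numbers $|\psi_k(x)_{\mathbf n}|^2$ form the law of a random vector drawn in the order $n_{k-1},\dots,n_1$: given the earlier draws,
\begin{equation}\label{eq:chain}
n_l\ \text{ is $\sgn(M_l)$ times a Poisson variable with mean }\ |M_l|\,q_l/l .
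\end{equation}
Hence $\psi_k(x)$ is a unit vector of $\ell^2(\Z^{k-1};\CC)$. Since $M_0+\sum_l l\,n_l=k$, it satisfies \eqref{eq:equiv}. The mean of $l\,n_l$ is $k\,l^2|x_l|^2/G_{k-1}$, so the total $k$ is shared among the lower frequencies in the same proportions as in the best shift $a_{k-1}$.

\begin{definition}
Let $\Hcal=\bigoplus_{k\ge1}\ell^2(\Z^{k-1};\CC)$, with inner product linear in the first argument. For $x\in H$, define $\Phi(x)=(\bar x_k\,\psi_k(x))_{k\ge1}\in\Hcal$. For $x\in\Qcal$, the code of the measure $\mu_x$ is $\Phi(\mu_x):=\Phi(x)$.
\end{definition}

By \eqref{eq:equiv}, the code does not depend on the representative. The next result is the main estimate. A dot denotes the derivative at $x$ in the direction $v$.

\begin{proposition}\label{prop:psi}
For all $x$, $v$ and $k\ge1$,
\begin{equation}\label{eq:split}
\dot\psi_k=ik\,a_{k-1}\psi_k+\psi_k^\perp,\qquad\text{where}\quad \langle\psi_k^\perp,\psi_k\rangle=0.
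\end{equation}
If $x$ is $N$-regular, then
\begin{equation}\label{eq:perp}
\max_{1\le k\le N}r_k\|\psi_k^\perp\|\lesssim\|e\|_N,\qquad \sum_{k=1}^N|x_k|^2\|\psi_k^\perp\|^2\lesssim\|e\|_N^2 .
\end{equation}
\end{proposition}

The second bound in \eqref{eq:perp} makes $\Phi$ Lipschitz. The decoder also relies on the first bound, and on the fact that the coefficient in \eqref{eq:split} is exactly the best shift.

\subsection{The decoder}

Since $\psi_k$ involves only lower frequencies, any $y=(y_k)_{k\ge1}\in\Hcal$ can be decoded one frequency at a time. Define $X=X(y)$ by
\begin{equation}\label{eq:X}
X_0=0,\qquad X_k=\langle\psi_k(X_0,\dots,X_{k-1}),\,y_k\rangle\quad(k\ge1).
\end{equation}
We have $|X_k|\le\|y_k\|$, so $X(y)\in H$. By induction, $X(\Phi(x))=x$ whenever $x_0=0$.

An error at one step of \eqref{eq:X} affects all later steps. The following result shows that errors do not build up, modulo shifts, at those frequencies whose scale $r_N$ is large compared with the distance from $y$ to the set of codes.

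\begin{proposition}\label{prop:tube}
There is a universal $\eta\in(0,1)$ with the following property. Let $x\in\Qcal$, $N\ge1$ and $\|y-\Phi(x)\|\le\eta\,r_N(x)$. If $v$ is the coordinatewise derivative of $X$ at $y$ in a direction $w\in\Hcal$, then $h_N(X(y),v)\le4\|w\|^2$.
\end{proposition}

We discard the other frequencies. Let $D(y)$ be the distance from $y$ to $\Phi(\Qcal)$, and put
\[
s_k(y)=\frac1{k+1}\Big(1+\sum_{l=1}^kl^2\|y_l\|^2\Big)^{1/2}.
\]
The functions $D$ and $s_k$ are $1$-Lipschitz, and $s_k(\Phi(x))=r_k(x)$. Let $B=4+4/\eta$ and $\chi(t)=\min\{1,(2-t)_+\}$, and let $\Pi:H\to\Qcal$ be the nearest-point projection.

\begin{definition}\label{def:decoder}
For $y\in\Hcal$, define $Y(y)\in H$ by
\[
Y_0(y)=0,\qquad Y_k(y)=\chi\Big(\frac{B\,D(y)}{s_k(y)}\Big)X_k(y)\quad(k\ge1).
\]
The decoded measure is $\Psi(y):=\mu_{\Pi(Y(y))}$.
\end{definition}

\section{Extension, Means and PCA for Measures on $\S_1$}\label{sec:stat}

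In this section $K$ is the constant of Theorem~\ref{teo:main}, and $\Hcal$ is regarded as a real Hilbert space.

\subsection{Lipschitz extension}

\begin{corollary}\label{cor:ext}
Every $L$-Lipschitz map from a subset of a Hilbert space into $\WS$ has a $K^2L$-Lipschitz extension to the whole Hilbert space. Every $L$-Lipschitz map from a subset of $\WS$ into $\WS$ has a $K^4L$-Lipschitz extension to $\WS$.
\end{corollary}

In regression terms, a Lipschitz fit of circular distributions on observed covariates extends to all covariate values. The loss depends neither on the sample size nor on the number of covariates.

\begin{remark}
Some loss is unavoidable. Send the vertices of a planar equilateral triangle with side $\ell=2\pi/3$ to three equally spaced Dirac masses; this map is an isometry. The centre of the triangle is at squared distance $\ell^2/3$ from the vertices. Every point of $\S_1$, and hence every measure, has mean squared distance at least $2\ell^2/3$ from the three masses. Any extension thus has Lipschitz constant at least $\sqrt2$.
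\end{remark}

\subsection{A stable mean}

The Wasserstein barycentre on the circle is discontinuous in the data. For small $\varepsilon>0$, the barycentre of $\delta_0$ and $\delta_{\pi-\varepsilon}$ is $\delta_{(\pi-\varepsilon)/2}$, while that of $\delta_0$ and $\delta_{\pi+\varepsilon}$ is $\delta_{-(\pi-\varepsilon)/2}$. Theorem~\ref{teo:main} gives a different notion of mean. For a Borel probability measure $P$ on $\WS$, let
\[
\mathfrak m(P)=\Psi\Big(\int\Phi\,\dd P\Big),\qquad \Var(P)=\min_{\nu}\int W_2(\mu,\nu)^2\,\dd P(\mu).
\]

\begin{corollary}\label{cor:mean}
The map $\mathfrak m$ is equivariant under rotations and $\mathfrak m(\delta_\mu)=\mu$. Moreover:
\begin{enumerate}
\item $W_2(\mathfrak m(P),\mathfrak m(P'))\le K^2\int W_2(\mu,\mu')\,\dd\Gamma(\mu,\mu')$ for every coupling $\Gamma$ of $P$ and $P'$;
\item $\int W_2(\mu,\mathfrak m(P))^2\,\dd P(\mu)\le K^4\Var(P)$;
\item if $P_n$ is the empirical law of $n$ independent draws from $P$, then
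\[
\E\,W_2(\mathfrak m(P_n),\mathfrak m(P))^2\le K^4\Var(P)/n .
\]
\end{enumerate}
\end{corollary}

\subsection{PCA and optimal dimensionality reduction}

Given data $\mu_1,\dots,\mu_n$ with empirical law $P_n$, apply ordinary PCA to the codes $\Phi(\mu_j)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues, and let $\pi_k$ be the projection onto the $k$-dimensional principal affine subspace. Every vector of scores can be decoded, so no constraint has to be imposed.

\begin{corollary}\label{cor:pca}
We have $K^{-2}\Var(P_n)\le\sum_l\lambda_l\le K^2\Var(P_n)$ and
\[
\frac1n\sum_{j=1}^nW_2\big(\mu_j,\Psi(\pi_k\Phi(\mu_j))\big)^2\le K^2\sum_{l>k}\lambda_l .
\]
Writing $\varepsilon_k(\mu)=\|\Phi(\mu)-\pi_k\Phi(\mu)\|$, for all $\mu,\nu\in\WS$,
\[
K^{-1}W_2(\mu,\nu)-\varepsilon_k(\mu)-\varepsilon_k(\nu)\le\|\pi_k\Phi(\mu)-\pi_k\Phi(\nu)\|\le K\,W_2(\mu,\nu).
\]
\end{corollary}

The last bound matters for clustering on the scores, as it guarantees that close measures receive close scores, uniformly in $k$. If the projection is replaced by a nonlinear map, we can determine the best accuracy that $k$ stable coordinates can give.

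\begin{theorem}\label{teo:width}
There is a universal constant $C$ such that the following hold.
\begin{enumerate}
\item For every set $\mathcal N$ of $n\ge2$ measures there are $k\le C\log n$ and $C$-Lipschitz maps $\enc:\WS\to\R^k$ and $\dec:\R^k\to\WS$ such that
\[
W_2(\mu,\dec(\enc\mu))\le C\min_{\nu\in\mathcal N}W_2(\mu,\nu)\qquad\text{for all }\mu\in\WS.
\]
\item For every $k\ge1$ there are $C$-Lipschitz maps $\enc:\WS\to\R^k$ and $\dec:\R^k\to\WS$ with $\sup_\mu W_2(\mu,\dec(\enc\mu))\le C/k$.
\item If $\enc:\WS\to\R^k$ and $\dec:\R^k\to\WS$ are Lipschitz and the product of their Lipschitz constants is at most $L$, where $L\ge1$, then
\[
\sup_\mu W_2(\mu,\dec(\enc\mu))\ge\frac1{72\,k\log(1+8L)} .
\]
\end{enumerate}
\end{theorem}

By item 1, any $n$ circular measures can be reconstructed exactly and stably from $O(\log n)$ coordinates, using maps that depend on the dataset.

\section{Discussion}\label{sec:discussion}

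On the line, the quantile map and the projection onto monotone functions transfer Hilbert space results to distributions. Theorem~\ref{teo:main} allows the same transfer on the circle, for results that tolerate a constant factor.

The theorem is structural. We have not optimised $K$, and we make no claim about computational cost; the decoder involves the distance to the set of codes. Nor do we claim that the eigenvalues in Corollary~\ref{cor:pca} decay faster than those of log PCA, or that the decoded principal curves are geodesics. The optimal rate in Theorem~\ref{teo:width} is attained by a nonlinear reduction.

One geometric question remains open. The logarithmic map of \cite{BP} has a convex image but is not Lipschitz. The map $\Phi$ is bi-Lipschitz, and in place of convexity its image has a Lipschitz retraction. We do not know whether $\WS$ is bi-Lipschitz homeomorphic to a convex subset of a Hilbert space.

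\appendix

\section{Technical Preliminaries}

\subsection{Regular points}

\begin{lemma}\label{lem:regular}
Let $x$ be $N$-regular and $1\le j\le k\le N$. Then
\begin{gather}
1-q_k\ge\tfrac1{40},\qquad r_k\lesssim(j/k)^{1/2}r_j,\qquad |x_k|^2\le4q_kr_k^2,\label{eq:reg1}\\
\sum_{l=j}^Nq_l\,(j/l)^{1/2}\lesssim1,\qquad \sum_{l=1}^kq_l\,\frac lk\lesssim1,\qquad \sum_{l=j}^N|x_l|^2\lesssim r_j^2.\label{eq:reg2}
\end{gather}
\end{lemma}

\begin{proof}
Regularity gives $G_k\le40\,G_{k-1}$ and $(k+1)r_k^2\le20(j+1)r_j^2$. Also $|x_k|^2=q_kr_k^2(k+1)^2/k^2$. This proves \eqref{eq:reg1}. For $1\le m\le N$ and $m'=\min\{2m,N\}$,
\[
\sum_{l=m}^{m'}q_l\le\frac{G_{m'}}{G_m}\le40 .
\]
Splitting the first two sums in \eqref{eq:reg2} into dyadic blocks bounds them by geometric series. By \eqref{eq:reg1}, the third sum is $\lesssim r_j^2\sum_{l=j}^Nq_l\,j/l\lesssim r_j^2$.
\end{proof}

\begin{lemma}\label{lem:resid}
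If $x$ is $N$-regular, then $h_N(x,v)\le\|e\|_N^2\le40\,h_N(x,v)$.
\end{lemma}

\begin{proof}
At level $l-1$, the quadratic minimised in \eqref{eq:h} equals $h_{l-1}+G_{l-1}(a-a_{l-1})^2$. Substituting $a=a_{l-1}+t$ at level $l$ gives
\[
h_l-h_{l-1}=\min_t\big\{G_{l-1}t^2+|e_l-ilx_lt|^2\big\}=|e_l|^2-\frac{l^2\,(\Im(\bar x_le_l))^2}{G_l}.
\]
This lies between $(1-q_l)|e_l|^2$ and $|e_l|^2$. Sum over $l$, using $h_0=0$ and \eqref{eq:reg1}.
\end{proof}

We also need the derivative of $G_l$. Since $\Re(\bar x_jv_j)=\Re(\bar x_je_j)$, we have $\dot G_l/2=\sum_{j=1}^lj^2\Re(\bar x_je_j)$. By the Cauchy--Schwarz inequality, for every $x$,
\begin{equation}\label{eq:Gdot}
|\dot G_l/2|^2\le G_l\sum_{j=1}^lj^2|e_j|^2,\qquad\text{and hence}\qquad|\dot r_l|\le\|e\|_l .
\end{equation}

\subsection{Smoothness}

\begin{lemma}\label{lem:smooth}
For each $k$, the map $\psi_k:\R\times\CC^{k-1}\to\ell^2(\Z^{k-1};\CC)$ is smooth. Under the law \eqref{eq:chain}, all moments of $|M_l|$ are finite and continuous in $x$.
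\end{lemma}

\begin{proof}
The arguments $x_l\sqrt{l/G_l}$ in \eqref{eq:psi} are smooth in $x$ and have modulus at most $1$. On the unit disc, each derivative of $p_n(m,\cdot)$ is bounded by a polynomial in $|m|+|n|$ times $(|m|^{|n|}/|n|!)^{1/2}$. So, on a bounded set of $x$, the squared modulus of any fixed derivative of $\psi_k(x)_{\mathbf n}$ is at most a constant times
\[
\exp\Big(c\sum_{l}|n_l|\Big)\prod_{l}\frac{|M_l|^{|n_l|}}{|n_l|!}
\]
for some $c>0$. This expression is summable over $\mathbf n$ for every $c$. Indeed, $M_1,\dots,M_{k-1}$ do not involve $n_1$, and the sum over $n_1$ contributes at most $2\exp(e^c|M_1|)$. Since $|M_1|\le k+k\sum_{l\ge2}|n_l|$, what remains is bounded by an expression of the same form in $n_2,\dots,n_{k-1}$, with a larger $c$, and we can iterate. Both claims follow by dominated convergence.
\end{proof}

Consequently each coordinate $X_k$ in \eqref{eq:X} is a smooth function of $y$.

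\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:nolog}}

\begin{proof}
Suppose that $T$ is $\alpha$-H\"older. As $\WS$ is bounded, we may assume $1/2<\alpha\le1$. For $t\in\R$, the random variable $Z_t=(T(\delta_t)-t)/2\pi$ is integer valued. Thus, for $|t-s|\le1$,
\[
|\E Z_t-\E Z_s|\le\E|Z_t-Z_s|^2\le\mathrm{const}\cdot|t-s|^{2\alpha}.
\]
Since $2\alpha>1$, the function $t\mapsto\E Z_t$ is constant. But $\delta_{2\pi}=\delta_0$ gives $Z_{2\pi}=Z_0-1$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
This is a standard argument with the Fej\'er kernel. The distributional derivative of $(u+x(u))/2\pi$ is a probability measure $\sigma$ on $\S_1$, with $\hat\sigma(j)=ijx_j/\sqrt2$ for $j\ge1$. Let $\tau$ be the convolution of $\sigma$ with its reflection. Then $\tau$ is a probability measure, $\hat\tau(j)=|\hat\sigma(j)|^2\ge0$, and $G_k=\sum_{|j|\le k}\hat\tau(j)$.

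Let $\omega(j)=(1-|j|/(l+1))_+$. The Fej\'er kernel $F(u)=\sum_j\omega(j)e^{-iju}$ is nonnegative, so for every integer $m$
\[
\sum_j\omega(j-m)\,\hat\tau(j)=\int e^{-imu}F(u)\,\dd\tau(u)\le\int F\,\dd\tau\le G_l .
\]
The functions $\omega(\cdot-m)$ with $m\in(l+1)\Z$ sum to one. The number of them that do not vanish identically on $[-k,k]$ is at most $2k/(l+1)+3\le5(k+1)/(l+1)$. Adding the corresponding inequalities proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:psi}}

\begin{proof}
Fix $k$. Expectations refer to the law $P(\mathbf n)=|\psi_k(x)_{\mathbf n}|^2$. Define $\psi_k^\perp=\dot\psi_k-ika_{k-1}\psi_k$ and
\[
b_l=e_l-x_l\frac{\dot G_l}{2G_l}.
\]

\emph{Step 1: an exact formula.} We claim that
\begin{equation}\label{eq:exact}
\langle\psi_k^\perp,\psi_k\rangle=0,\qquad \|\psi_k^\perp\|^2=\sum_{l=1}^{k-1}\frac{l\,\E|M_l|}{G_l}\,|b_l|^2 .
\end{equation}
By Lemma~\ref{lem:smooth} all terms are continuous in $x$, so we may assume that $x_l=|x_l|e^{i\varphi_l}\ne0$ for $1\le l<k$. Then
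\[
\psi_k(x)_{\mathbf n}=\sqrt{P(\mathbf n)}\,e^{i\Theta},\qquad \Theta=M_0x_0+\sum_{l=1}^{k-1}n_l\varphi_l ,
\]
and the coordinates with $P(\mathbf n)=0$ vanish identically.

Put $\Delta_l=n_l-M_lq_l/l$. Given $n_{l+1},\dots,n_{k-1}$, which determine $M_l$, the variable $\Delta_l$ has mean zero and variance $|M_l|q_l/l$. Write $b_l/x_l=\alpha_l+i\beta_l$ with $\alpha_l,\beta_l$ real. From \eqref{eq:ae},
\[
\alpha_l=\frac{\dot q_l}{2q_l},\qquad \beta_l=\dot\varphi_l-l\,a_{l-1},\qquad a_l=a_{l-1}+\frac{q_l}{l}\beta_l .
\]
Together with $M_{l-1}=M_l-l\,n_l$, this gives
\[
M_{l-1}a_{l-1}+n_l\dot\varphi_l=M_la_{l-1}+n_l\beta_l=M_la_l+\Delta_l\beta_l .
\]
Sum over $l$. Since $a_0=v_0$ and $M_{k-1}=k$, we obtain
\[
\dot\Theta=k\,a_{k-1}+\sum_{l=1}^{k-1}\Delta_l\beta_l .
\]
Differentiating the Poisson probabilities in \eqref{eq:chain} gives
\[
\frac{\dot P}{2P}=\sum_{l=1}^{k-1}\Big(|n_l|-\frac{|M_l|q_l}{l}\Big)\alpha_l=\sum_{l=1}^{k-1}\sgn(M_l)\,\Delta_l\,\alpha_l .
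\]
Therefore
\[
(\psi_k^\perp)_{\mathbf n}=\psi_k(x)_{\mathbf n}\sum_{l=1}^{k-1}\Delta_l\big(\sgn(M_l)\alpha_l+i\beta_l\big).
\]
In decreasing order of $l$, the summands are martingale differences. Their sum has mean zero and second absolute moment $\sum_l\E|M_l|\,(q_l/l)\,|b_l/x_l|^2$. As $q_l/l=l|x_l|^2/G_l$, this proves \eqref{eq:exact}, and hence \eqref{eq:split}.

\emph{Step 2: moments of $M_l$.} From now on $x$ is $N$-regular and $k\le N$. By \eqref{eq:chain},
\[
\E[M_{l-1}^2\mid M_l]=(1-q_l)^2M_l^2+q_l\,l|M_l|\le(1-q_l)M_l^2+\frac{q_l\,l^2}{4(1-q_l)},
\]
where we used $l|M_l|\le(1-q_l)M_l^2+l^2/(4(1-q_l))$. Divide by $G_{l-1}=(1-q_l)G_l$. Using $1-q_l\ge1/40$ and $l^2/G_l\le r_l^{-2}$, we find
\[
\frac{\E M_{l-1}^2}{G_{l-1}}\le\frac{\E M_l^2}{G_l}+400\,\frac{q_l}{r_l^2}.
\]
Iterating from $M_{k-1}=k$ and applying Lemma~\ref{lem:regular},
\[
\frac{\E M_l^2}{G_l}\lesssim\frac{k^2}{G_{k-1}}+\sum_{j=1}^{k-1}\frac{q_j}{r_j^2}\lesssim\frac1{r_k^2}\Big(1+\sum_{j=1}^{k-1}q_j\,\frac jk\Big)\lesssim\frac1{r_k^2}.
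\]
It follows that $l\,\E|M_l|/G_l\lesssim(r_lr_k)^{-1}\lesssim(l/k)^{1/2}r_k^{-2}$. By \eqref{eq:exact},
\begin{equation}\label{eq:decay}
r_k^2\|\psi_k^\perp\|^2\lesssim\sum_{l=1}^{k-1}(l/k)^{1/2}|b_l|^2 .
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:Gdot}, $|b_l-e_l|^2\le q_l\sum_{j=1}^l(j/l)^2|e_j|^2$. Summing over $l\le N$ and using \eqref{eq:reg2} gives $\|b\|_N\lesssim\|e\|_N$. The first bound in \eqref{eq:perp} now follows from \eqref{eq:decay}. For the second, \eqref{eq:reg1}, \eqref{eq:decay} and \eqref{eq:reg2} yield
\[
\sum_{k=1}^N|x_k|^2\|\psi_k^\perp\|^2\lesssim\sum_{l=1}^N|b_l|^2\sum_{k=l}^Nq_k\,(l/k)^{1/2}\lesssim\|e\|_N^2 .\qedhere
\]
\end{proof}

By \eqref{eq:split}, the $k$-th block of $\Phi$ has derivative $\bar e_k\psi_k+\bar x_k\psi_k^\perp$. Hence, at every $N$-regular point,
\begin{equation}\label{eq:Phidot}
\|\dot\Phi\|_N\lesssim\|e\|_N .
\end{equation}

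\subsection{Proof of Proposition~\ref{prop:tube}}

\begin{proof}
\emph{Step 1: a local bound.} For any $y\in\Hcal$, let $R(y)=y-\Phi(X(y))$. Its $k$-th block is $R_k=y_k-\langle y_k,\psi_k\rangle\psi_k$, where $\psi_k$ is evaluated at $X=X(y)$. Differentiate \eqref{eq:X} in the direction $w$, and let $a_l,e_l$ be defined by \eqref{eq:ae} for the point $X$ and the direction $v=\dot X$. By \eqref{eq:split},
\[
v_k=\langle\psi_k,w_k\rangle+ik\,a_{k-1}X_k+\langle\psi_k^\perp,y_k\rangle .
\]
Since $\psi_k^\perp$ is orthogonal to $\psi_k$, this reads
\begin{equation}\label{eq:error}
e_k=\langle\psi_k,w_k\rangle+\langle\psi_k^\perp,R_k\rangle .
\end{equation}
Suppose that $X$ is $N$-regular. Then $r_N(X)\lesssim r_k(X)$ for $k\le N$, so \eqref{eq:error} and the first bound in \eqref{eq:perp} give
\[
\|e\|_N\le\|w\|+C_1\frac{\|R\|_N}{r_N(X)}\,\|e\|_N
\]
with a universal $C_1$. If moreover $\|R\|_N\le r_N(X)/(2C_1)$, the last term can be absorbed. Using also \eqref{eq:Gdot} and \eqref{eq:Phidot}, we then have
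\begin{equation}\label{eq:speeds}
\|e\|_N\le2\|w\|,\qquad|\dot r_k(X)|\le2\|w\|\quad(0\le k\le N),\qquad\|\dot R\|_N\le C_2\|w\|,
\end{equation}
with a universal $C_2$.

\emph{Step 2: continuation.} Let $x$ and $y$ be as in the statement. Replacing $x$ by $S_{-x_0}x$, we may assume that $x_0=0$. For $t\in[0,1]$, let $y^t=\Phi(x)+t(y-\Phi(x))$, and consider the conditions
\begin{equation}\label{eq:boot}
|r_k(X(y^t))-r_k(x)|\le\frac{r_k(x)}3\quad(0\le k\le N),\qquad\|R(y^t)\|_N\le\frac{r_N(x)}{3C_1}.
\end{equation}
The left-hand sides are continuous in $t$ and vanish at $t=0$.

Whenever \eqref{eq:boot} holds, each $r_k(X(y^t))$ lies between $\frac23r_k(x)$ and $\frac43r_k(x)$. As $G_k/(k+1)=(k+1)r_k^2$, Lemma~\ref{lem:growth} shows that $X(y^t)$ is $N$-regular. Also $\|R(y^t)\|_N\le r_N(X(y^t))/(2C_1)$. So \eqref{eq:speeds} holds at $y^t$, for every direction.

Suppose that \eqref{eq:boot} holds on $[0,t]$. Integrate \eqref{eq:speeds} in the direction $y-\Phi(x)$, and use $r_N(x)\le\sqrt5\,r_k(x)$, which follows from Lemma~\ref{lem:growth}. We get
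\[
|r_k(X(y^t))-r_k(x)|\le2\sqrt5\,\eta\,r_k(x),\qquad\|R(y^t)\|_N\le C_2\,\eta\,r_N(x).
\]
For $\eta=\min\{1/15,\,1/(4C_1C_2)\}$, these bounds are strictly smaller than those in \eqref{eq:boot}. By continuity, \eqref{eq:boot} holds on all of $[0,1]$. Thus \eqref{eq:speeds} holds at $y$, and Lemma~\ref{lem:resid} gives $h_N(X(y),v)\le4\|w\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{teo:main}}

\begin{proof}
\emph{Item 1.} Every point of $\Qcal$ is $N$-regular for all $N$. By \eqref{eq:Phidot} and Lemma~\ref{lem:resid}, $\|\dot\Phi\|_N\lesssim\|v\|$ on $\Qcal$. Integrating along segments of the convex set $\Qcal$ and letting $N\to\infty$, we obtain $\|\Phi(x)-\Phi(x')\|\lesssim\|x-x'\|$ for $x,x'\in\Qcal$. Since $\Phi\circ S_\theta=\Phi$, item 1 follows from \eqref{eq:dss}. In particular, $\Phi(\Qcal)$ is compact.

\emph{Item 2.} For $\varepsilon>0$, define $Y^\varepsilon(y)\in H$ by $Y_0^\varepsilon=0$ and
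\[
Y_k^\varepsilon(y)=m_k(y)X_k(y),\qquad m_k(y)=\chi\Big(\frac{B(D(y)+\varepsilon)}{s_k(y)}\Big).
\]
We show that, for all $y,w\in\Hcal$ and uniformly in $\varepsilon$,
\begin{equation}\label{eq:speed}
\limsup_{t\to0}\frac{d(Y^\varepsilon(y+tw),Y^\varepsilon(y))}{|t|}\lesssim\|w\| .
\end{equation}

Fix $y$, let $\delta=D(y)+\varepsilon$, and choose $x\in\Qcal$ with $\|y-\Phi(x)\|=D(y)$. Then $|s_k(y)-r_k(x)|\le\delta$ for all $k$. Define
\[
I=\{k\ge1:\ s_k(y)\ge B\delta/4\},\qquad J=\{k\in I:\ s_k(y)\le2B\delta\}.
\]
By dominated convergence $s_k(y)\to0$, so $I$ is finite. As $D$ and all the $s_k$ are $1$-Lipschitz, there is a neighbourhood of $y$ on which
\begin{itemize}
\item $m_k=0$ for every $k\notin I$;
\item $m_k=1$ for every $k\in I\setminus J$;
\item $m_k$ is Lipschitz with constant $\lesssim1/\delta$ for every $k\in J$.
\end{itemize}
If $I$ is empty, \eqref{eq:speed} is trivial. Otherwise, let $N=\max I$. Then $r_N(x)\ge(B/4-1)\delta=\delta/\eta$, so Proposition~\ref{prop:tube} applies at $y$.

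The frequencies in $J$ have small total amplitude. If $J$ is nonempty and $j=\min J$, then $r_j(x)\le(2B+1)\delta$. Using $|X_k|\le\|y_k\|$ and the last bound in \eqref{eq:reg2},
\begin{equation}\label{eq:tail}
\Big(\sum_{k\in J}|X_k(y)|^2\Big)^{1/2}\le\delta+\Big(\sum_{k=j}^N|x_k|^2\Big)^{1/2}\lesssim\delta+r_j(x)\lesssim\delta .
\end{equation}

Let $v$ be the derivative of $X$ at $y$ in the direction $w$, and let $a$ be the minimiser defining $h_N(X(y),v)$. Note that $v_0=0$. Write $y'=y+tw$, with $t$ small. The vector $S_{-ta}Y^\varepsilon(y')-Y^\varepsilon(y)$ has zeroth coordinate $-ta$, and its coordinates above $N$ vanish. For $1\le k\le N$, its $k$-th coordinate is
\[
m_k(y')\big(e^{-ikta}X_k(y')-X_k(y)\big)+\big(m_k(y')-m_k(y)\big)X_k(y).
\]
Here $0\le m_k\le1$, and the first bracket equals $t(v_k-ikX_k(y)a)+o(t)$. The second term vanishes unless $k\in J$. Hence the left-hand side of \eqref{eq:speed} is
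\[
\lesssim h_N(X(y),v)^{1/2}+\frac{\|w\|}{\delta}\Big(\sum_{k\in J}|X_k(y)|^2\Big)^{1/2}\lesssim\|w\|,
\]
by Proposition~\ref{prop:tube} and \eqref{eq:tail}. This proves \eqref{eq:speed}.

By \eqref{eq:speed} and the triangle inequality, the function $t\mapsto d(Y^\varepsilon(y+tw),Y^\varepsilon(y))$ is continuous, and its Dini derivatives are $\lesssim\|w\|$ in absolute value at every $t$. Thus $d(Y^\varepsilon(y),Y^\varepsilon(y'))\lesssim\|y-y'\|$ for all $y,y'$. As $\varepsilon\to0$, dominated convergence gives $Y^\varepsilon(y)\to Y(y)$ in $H$, so the same bound holds for $Y$.

Finally, $\Pi$ is $1$-Lipschitz. It commutes with each $S_\theta$, because $S_\theta$ is an isometry mapping $\Qcal$ onto itself. Hence $\Pi$ does not increase $d$, and item 2 follows from \eqref{eq:dss}.

\emph{Item 3.} Write $\mu=\mu_x$ with $x_0=0$, and let $y=\Phi(x)$. Then $D(y)=0$, so $Y(y)=X(y)=x\in\Qcal$ and $\Psi(y)=\mu$.

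\emph{Equivariance.} Let $U_s$ multiply the coordinate $\mathbf n$ of the $k$-th block by $e^{iM_0s}$. As $M_0$ is an integer, this is a unitary representation of $\R/2\pi\Z$. By \eqref{eq:psi}, $\psi_k(x+s)=U_s\psi_k(x)$, and so $\Phi(x+s)=U_s\Phi(x)$. It follows that $D$, like $s_k$, is invariant under $U_s$.

By \eqref{eq:equiv}, the point $S_{-s}(X(y)+s)$ satisfies the recursion \eqref{eq:X} for $U_sy$, so it equals $X(U_sy)$. Therefore $Y(U_sy)=S_{-s}(Y(y)+s)$. Since $\Pi$ commutes with $S_{-s}$ and with the addition of constants, $\Psi(U_sy)=\rho_s\Psi(y)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:ext}, \ref{cor:mean} and \ref{cor:pca}}

We use the theorem of \cite{kirszbraun} in its Hilbert space form: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
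Let $f$ be defined on a set $A$. If $A$ lies in a Hilbert space, extend $\Phi\circ f$ to a $KL$-Lipschitz map $g$ and take $\Psi\circ g$. If $A\subset\WS$, extend $\Phi\circ f\circ\Psi$ from $\Phi(A)$ to a $K^2L$-Lipschitz map $g$ on $\Hcal$ and take $\Psi\circ g\circ\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Equivariance and $\mathfrak m(\delta_\mu)=\mu$ are immediate from Theorem~\ref{teo:main}. Item 1 follows from $\|\int\Phi\,\dd P-\int\Phi\,\dd P'\|\le K\int W_2\,\dd\Gamma$.

Let $V=\min_y\int\|\Phi-y\|^2\,\dd P$, which is attained at $y=\int\Phi\,\dd P$. Taking $y=\Phi(\nu)$ shows that $V\le K^2\Var(P)$. Since $\mu=\Psi(\Phi(\mu))$,
\begin{equation}\label{eq:var}
\Var(P)\le\int W_2(\mu,\mathfrak m(P))^2\,\dd P(\mu)\le K^2V\le K^4\Var(P),
\end{equation}
which gives item 2. Item 3 follows from $\E\|\int\Phi\,\dd P_n-\int\Phi\,\dd P\|^2=V/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
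For $P=P_n$ we have $V=\sum_l\lambda_l$, so the first claim is \eqref{eq:var}. For the second, $W_2(\mu,\Psi(\pi_k\Phi(\mu)))\le K\varepsilon_k(\mu)$, and the average of $\varepsilon_k(\mu_j)^2$ is $\sum_{l>k}\lambda_l$. The third follows from $K^{-1}W_2(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le KW_2(\mu,\nu)$, the triangle inequality and the fact that $\pi_k$ is $1$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{teo:width}}

\begin{proof}
\emph{Item 1.} We follow the argument of \cite{CDPW} inside $\Hcal$. By \cite{JL}, there are $k\lesssim\log n$ and a map $f:\Phi(\mathcal N)\to\R^k$ such that $\|y-y'\|\le|f(y)-f(y')|\le2\|y-y'\|$. Extend $f$ to a $2$-Lipschitz map $F:\Hcal\to\R^k$, and extend $f^{-1}$ to a $1$-Lipschitz map $F':\R^k\to\Hcal$. Put $\enc=F\circ\Phi$ and $\dec=\Psi\circ F'$. The composition $\dec\circ\enc$ is $2K^2$-Lipschitz and fixes $\mathcal N$. Hence $W_2(\mu,\dec(\enc\mu))\le(1+2K^2)W_2(\mu,\nu)$ for every $\nu\in\mathcal N$.

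\emph{Item 2.} The monotone functions from $[0,1]$ to $[0,2\pi]$ have an $\varepsilon$-net in $L^2$ whose cardinality has logarithm $\lesssim1/\varepsilon$ \citep[Theorem~2.7.5]{vdVW}. The distance $W_2$ is bounded by the $L^2$ distance between quantile functions on $[0,2\pi]$, so $\WS$ has nets of the same size. Apply item 1 to such a net, with $\varepsilon$ a large universal multiple of $1/k$, and pad the code with zeros. If the net is a single point, constant maps suffice.

\emph{Item 3.} Let $m=\lfloor8k\log(1+8L)\rfloor+1$. For $\xi\in\{-1,1\}^m$, define
\[
x^\xi(u)=\frac{\xi_j\sin(mu)}m\qquad\text{for }\ \frac{2\pi(j-1)}m\le u<\frac{2\pi j}m,\quad j=1,\dots,m.
\]
These functions are $1$-Lipschitz, so they belong to $\Qcal$. They have mean zero, and the associated measures are within $1/m$ of the uniform measure.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ sign vectors. So there are at least $e^{m/8}$ vectors which pairwise differ in at least $m/4$ places. For two of them, $\|x^\xi-x^{\xi'}\|^2\ge1/(2m^2)$. For every $\theta$,
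\[
\|x^\xi-x^{\xi'}\|\le|\theta|+\|x^\xi(\cdot+\theta)-x^{\xi'}\|\le\sqrt2\,\|S_\theta x^\xi-x^{\xi'}\|,
\]
where the second inequality uses the zero means. By \eqref{eq:dss}, the measures are pairwise at distance at least $1/(2m)$.

Suppose that all reconstruction errors are at most $1/(8m)$. Then the reconstructions of these measures are $1/(4m)$-separated, and in particular neither map is constant. Rescale $\R^k$ so that $\enc$ is $1$-Lipschitz and $\dec$ is $L$-Lipschitz. The codes are then $1/(4mL)$-separated and lie in a ball of radius $1/m$. Comparing volumes gives $e^{m/8}\le(1+8L)^k$, which contradicts the choice of $m$. Hence some error exceeds $1/(8m)$, and the claim follows from $m\le9k\log(1+8L)$.
\end{proof}

\end{document}
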